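# Calibration and Bayesian Learning: A Second-Moment Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Turdaliev (1999) showed that the beliefs of myopic Bayesian players almost surely pass a calibration test drawn independently of their payoffs. We give a short, self-contained proof. The total forecast error in the first $k$ checks has second moment at most $k$. This yields a single integrable function of the test and the game, and the test is passed wherever that function is finite. No martingale convergence theorem, exponential inequality, or measurability of projections is needed. We also prove directly the companion result that beliefs are not calibrated on a set of games of positive measure.

JEL classification numbers: C10, C70, C72

## 1 Introduction

Bayesian learning offers one account of how players who do not know each other's payoffs can arrive at equilibrium. In the model of Jordan (1991), Nature draws a game and tells each player only his own payoffs. The game is then repeated, and in each period everyone best responds to his current beliefs. These beliefs approach the set of Nash equilibria. Whether they are good forecasts of the actions actually taken is a separate question.

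Calibration (Dawid 1982, Kalai *et al.* 1999) makes the question precise. After each history an inspector decides whether to check the forecast and, if so, names an event. The error at that check is the indicator of the event minus its forecast probability. The forecast passes her test if the average error over the checks tends to zero. Turdaliev (1999) proved that on a set of games of positive measure the players' beliefs fail some test. His main result is that they pass with probability one if the test is drawn at random, as in Lehrer (2001), and independently of the game.¹

The only proof of the main result known to us is Turdaliev's. It starts from Dawid's theorem that a Bayesian expects to pass any fixed test, proved by martingale convergence and Kronecker's lemma. It then moves from histories to games by a projection and by Jordan's (1997) theorem that best-response play is almost always unique. Finally, a lemma involving a second projection is used to justify integrating over tests. One could replace the first stage by the inequality of Azuma (1967), or by the betting arguments of Shafer and Vovk (2001) or Kumon and Takemura (2008). These require exponential or logarithmic estimates, and they leave the other stages in place.

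Our proof replaces this chain by one estimate. Let $Y_k$ be the total error in the first $k$ checks. Errors at different dates are orthogonal, so $Y_k$ has second moment at most $k$. Hence the series $\sum_j (Y_{j^2}/j^2)^2$ has finite integral over tests and games. Wherever the series converges, the test is passed.

The devices involved are classical. Orthogonality of forecast errors is used by Dawid (1982), and a finite-horizon second-moment bound close to ours appears in Hart (2025), who credits it to B. Weiss. Counting time by selected trials goes back at least to Doob (1936). The passage through perfect squares is from Rajchman's (1932) proof of the strong law for uncorrelated variables. Our contribution is to combine them so that one function settles both convergence and measurability.

Section 2 sets up the model and proves the one fact about best responses that we need. Section 3 proves the results; the main one is Proposition 2. Section 4 reviews what the proof uses. The Appendix, on which no proof depends, shows that the measurability lemma we bypass is false as originally stated.

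¹ Statement numbers and comments on the original proof refer to the 1999 working paper. We have not compared it with the journal version, Turdaliev (2002).

## 2 Preliminaries

The model is that of Jordan (1991, 1997) and Turdaliev (1999). There are $n\ge 2$ players with finite action sets $S_i$. Write $S=\prod_i S_i$ and $S_{-i}=\prod_{j\ne i}S_j$. A game is a vector $g=(u_1,\dots,u_n)\in G=U^n$, where $U$ is the closed Euclidean unit ball of $\mathbb R^S$. Lebesgue measure on $G$ is denoted by $m$.

The sets of $t$-period and infinite histories are $H^t=S^t$ and $H^\infty=S^{\mathbb N}$. For $h=(h_1,h_2,\dots)$ we write $h^t=(h_1,\dots,h_t)$, and $h^0$ is the empty history. The set of probability distributions on a finite set $A$ is $\Delta(A)$, and $I$ denotes an indicator.

**Definition 2.1** *A learning process $e$ is a family of maps $e_{it}:H^t\to\Delta(S_{-i})$. A history $h\in H^\infty$ is a best-response history for $(e,g)$ if, for all $i$ and $t\ge0$, player $i$'s action in $h_{t+1}$ maximizes*
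$$\sum_{s_{-i}}u_i(\cdot,s_{-i})\,e_{it}(h^t)(s_{-i}).$$
*The nonempty set of these histories is denoted by $BRH(e,g)$.*

**Definition 2.2** *Let $\phi$ be a Borel probability measure on $G\times H^\infty$ with marginals $\phi_G$ and $\phi_H$. A learning process $e$ is a sophisticated Bayesian learning process (SBLP) induced by $\phi$ if:*

*(i) the players' payoff functions are independent under $\phi_G$;*

*(ii) their next actions are independent under $\phi_H$, given any $h^t$ of positive probability;*

*(iii) each $e_{it}(h^t)$ is the marginal on $S_{-i}$ of a common forecast $e_t(h^t)\in\Delta(S)$, and $e_t(h^t)(s)=\phi_H(h_{t+1}=s\mid h^t)$ whenever $h^t$ has positive probability;*

*(iv) $h\in BRH(e,g)$ for every $(g,h)$ in the support of $\phi$.*

**Definition 2.3** *A calibration test $c=(C,D)$ assigns to each finite history $h^t$ a number $C(h^t)\in\{0,1\}$ and an event $D(h^t)\subset S$. A check occurs at $h^t$ when $C(h^t)=1$.*

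The set $\mathcal C$ of tests is a countable product of finite sets. It carries the product topology and its Borel $\sigma$-algebra. For a SBLP $e$, define the number of checks through date $t$ and the error at date $t$ by
$$N_t=\sum_{\tau=0}^t C(h^\tau),\qquad x_t=C(h^t)\big[I(h_{t+1}\in D(h^t))-e_t(h^t)(D(h^t))\big].$$
Each depends on finitely many coordinates of $(c,h)$, and so is a Borel function.

**Definition 2.4** *A SBLP $e$ $g$-passes $c$ if, along every $h\in BRH(e,g)$ with $N_t\to\infty$,*
$$\frac{x_0+\dots+x_t}{N_t}\to0. \tag{1}$$
*It is $g$-calibrated if it $g$-passes every test.*

As usual, "almost every" means outside a Borel set of measure zero.

The uniqueness assertion in the next lemma is due to Jordan (1997, Theorem 1). We include the standard argument.

**Lemma 1** *For every learning process $e$ there is a Borel set $G_e\subset G$ with $m(G\setminus G_e)=0$ on which $BRH(e,g)$ consists of a single history $h(e,g)$. The map $g\mapsto h(e,g)$ is Borel on $G_e$.*

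**Proof.** Player $i$ is indifferent between actions $a\neq b$ after $h^t$ exactly when
$$\sum_{s_{-i}}\big[u_i(a,s_{-i})-u_i(b,s_{-i})\big]\,e_{it}(h^t)(s_{-i})=0.$$
This linear equation in $g$ is nontrivial, since the coefficients of $u_i(a,\cdot)$ sum to one. Let $G_e$ be $G$ with these countably many hyperplanes removed. On $G_e$ all best responses are unique, so they determine a unique history. The games in $G_e$ for which this history begins with a given $h^t$ are described by finitely many linear inequalities, so the map is Borel. ■

## 3 Results

We begin with the negative result, Proposition 1 of Turdaliev (1999). It is not used in the proof of the main result. The test below is his, but a direct payoff comparison replaces his appeal to Jordan's theorems on the convergence of beliefs and frequencies. The underlying conflict between optimizing and predicting is studied by Nachbar (1997) and Foster and Young (2001).

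**Proposition 1** *A SBLP $e$ is not $g$-calibrated at any game $g$ that has no pure Nash equilibrium. If at least two players have more than one action,² these games have positive Lebesgue measure.*

**Proof.** Take $h\in BRH(e,g)$ and a profile $s$ that occurs infinitely often in $h$. Since $s$ is not an equilibrium, some player $i$ gains $\delta>0$ by deviating from $s$. Suppose $h_{t+1}=s$, and put $p=e_{it}(h^t)(s_{-i})$. Payoffs lie in $[-1,1]$ and $s_i$ is a best response, so $p\delta-2(1-p)\le0$. Hence
$$e_t(h^t)(s)\le p\le \frac{2}{2+\delta}.$$
Check the event $\{s\}$ at exactly those $h^t$ for which $h_{t+1}=s$. There are infinitely many checks, each with error at least $\delta/(2+\delta)$, so (1) fails.

For the second claim, let two players each split their actions into two nonempty classes and play matching pennies with the classes. Give any other players payoff zero. With small stakes this game is interior to $G$. Every profile admits a strictly profitable deviation, and this remains true in all nearby games. ■

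² This condition is implicit in the matching pennies construction in Turdaliev (1999).

We now prove the main result. The last sentence of the next statement contains Proposition 3 of Turdaliev (1999), which assumes $\phi_G\ll m\ll\phi_G$.

**Proposition 2** *Let $e$ be a SBLP induced by $\phi$, and let $\psi$ be any Borel probability measure on $\mathcal C$. Then $e$ $g$-passes $c$ for $(\psi\times\phi_G)$-almost every $(c,g)\in\mathcal C\times G_e$. If $\phi_G\ll m$, the same holds for $(\psi\times\phi_G)$-almost every $(c,g)\in\mathcal C\times G$.*

**Proof.** Define Borel functions of $(c,h)$ by
$$Y_k=\sum_{t\ge0}x_t\,I(N_t\le k),\qquad W=\sum_{j\ge1}\Big(\frac{Y_{j^2}}{j^2}\Big)^2 .$$
Thus $Y_k$ is the total error in the first $k$ checks, or in all checks if there are fewer. It has at most $k$ nonzero terms, each in $[-1,1]$, and $|Y_{k+1}-Y_k|\le1$.

*If $g\in G_e$ and $W(c,h(e,g))<\infty$, then $e$ $g$-passes $c$.* Indeed, along $h(e,g)$ we then have $Y_{j^2}/j^2\to0$. For $j^2\le k<(j+1)^2$,
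$$\frac{|Y_k|}{k}\le\frac{|Y_{j^2}|+2j}{j^2},$$
so $Y_k/k\to0$. Since $x_0+\dots+x_t=Y_{N_t}$, this gives (1) if $N_t\to\infty$. By Lemma 1 there is no other best-response history to consider.

*The function $W(c,h(e,g))$ is integrable on $\mathcal C\times G_e$.* Fix $c$ and $k$, let $\mathbb E$ denote expectation under $\phi_H$, and put $X_t=x_tI(N_t\le k)$. The history $h^t$ determines $C(h^t)$, $D(h^t)$ and $N_t$, so (iii) gives $\mathbb E(X_t\mid h^t)=0$. It also determines $X_\tau$ for $\tau<t$, so $\mathbb E(X_\tau X_t)=0$. Therefore
$$\mathbb E\,Y_k^2=\lim_{T\to\infty}\mathbb E\Big(\sum_{t\le T}X_t\Big)^2=\lim_{T\to\infty}\mathbb E\sum_{t\le T}X_t^2\le k, \tag{2}$$
where the first equality holds because the partial sums are bounded by $k$ in absolute value.

By (iv), $h=h(e,g)$ for $\phi$-almost every $(g,h)\in G_e\times H^\infty$. Hence, for every $c$,
$$\int_{G_e}W(c,h(e,g))\,d\phi_G=\int_{G_e\times H^\infty}W(c,h)\,d\phi\le \mathbb E\,W\le\sum_{j\ge1}\frac1{j^2}<2. \tag{3}$$
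The function $W(c,h(e,g))$ is Borel in $(c,g)$ by Lemma 1. Integrating (3) with respect to $\psi$ shows that it is integrable.

It is therefore finite almost everywhere, which proves the first assertion. If $\phi_G\ll m$, then $\phi_G(G_e)=1$, which gives the second. ■

The remaining positive results of Turdaliev (1999), his Corollary 1 and Proposition 2, follow at once.

**Corollary 1** *Let $e$ be a SBLP induced by $\phi$, with $m\ll\phi_G$.*

*(a) Given a Borel probability measure $\psi$ on $\mathcal C$, for $m$-almost every game $g$ the process $e$ $g$-passes $\psi$-almost every test.*

*(b) Given a test $c$, the process $e$ $g$-passes $c$ for $m$-almost every game $g$.*

**Proof.** By Proposition 2 and Tonelli's theorem, $e$ $g$-passes $\psi$-almost every test for all $g\in G_e$ outside a $\phi_G$-null set. Both this set and $G\setminus G_e$ are $m$-null, which proves (a). For (b), let $\psi$ be the point mass at $c$. ■

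## 4 Conclusions

The whole proof of the main result consists of Lemma 1 and the proof of Proposition 2. It takes from measure theory only bounded convergence, Tonelli's theorem, and the fact that hyperplanes are null. It never uses the independence conditions (i) and (ii), so it also covers correlated priors whenever a process satisfying (iii) and (iv) exists.

The argument gives a bound for a finite number of checks as well. Apply the first two steps of (3) to $Y_k^2$ in place of $W$. Then (2) and Chebyshev's inequality give, for every test $c$ and every $\varepsilon>0$,
$$\phi_G\{g\in G_e:\ |Y_k(c,h(e,g))|\ge\varepsilon k\}\le\frac1{\varepsilon^2k}.$$
The bound does not depend on the test, the prior, or the numbers of players and actions.

The proofs also show why the two propositions are compatible. The test in Proposition 1 is built from the best-response history, so its designer must know something about the game. In (3) the test is held fixed while the game varies, and independence of the test and the game is what allows that bound to be integrated.

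## Appendix

Lemma 2 of Turdaliev (1999) asserts that
$$E=\{(c,g)\in\mathcal C\times G:\ e\text{ does not }g\text{-pass }c\}$$
is Borel, on the ground that it is a projection of a Borel set. Such a projection is analytic, hence measurable for the completion of any Borel probability measure, and this deeper fact repairs the original proof. Our Proposition 2 shows directly that $E$ lies in a Borel null set when $\phi_G\ll m$. The next result shows that one cannot also ask that $E$ itself be Borel.

**Proposition 3** *If $|S|\ge2$, then for every SBLP $e$ the set $E$ is not Borel.*

**Proof.** A tree is a set of finite sequences of nonnegative integers that is closed under taking initial segments. Identify trees with their indicator functions and give them the product topology. We use the classical fact that the trees with an infinite branch do not form a Borel set (Kechris 1995, Section 27.A).

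Fix distinct $a,b\in S$. For each finite history $w$, choose a profile $d(w)$ whose forecast probability after $w$ is at most $1/2$, and put $D(w)=\{d(w)\}$. Encode each finite sequence $\sigma$ by a history $w_\sigma$ as follows. The empty sequence is encoded by the empty history. The code of $(\sigma,k)$ is $w_\sigma$, followed by $d(w_\sigma)$, then $k$ copies of $a$, then $b$. Thus $w_\sigma$ is an initial segment of $w_\rho$ exactly when $\sigma$ is an initial segment of $\rho$.

For a tree $T$, let $C_T$ be the indicator of $\{w_\sigma:\sigma\in T\}$, and let $c_T=(C_T,D)$. The map $T\mapsto c_T$ is continuous. In the game $g=0$, where all payoffs vanish, every history is a best-response history.

If $T$ has an infinite branch, the codes along it define a history with infinitely many checks, each with error at least $1/2$. Then $c_T$ is failed. If $T$ has no infinite branch, no history is checked infinitely often, and $c_T$ is passed. So the preimage of $E$ under the continuous map $T\mapsto(c_T,0)$ is not Borel, and neither is $E$. ■
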